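\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,geometry,hyperref}
\allowdisplaybreaks
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bE}{\bm{E}}
\newcommand{\bG}{\bm{G}}\newcommand{\bI}{\bm{I}}\newcommand{\bK}{\bm{K}}
\newcommand{\bL}{\bm{L}}\newcommand{\bM}{\bm{M}}\newcommand{\bN}{\bm{N}}
\newcommand{\bP}{\bm{P}}\newcommand{\bQ}{\bm{Q}}\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}\newcommand{\bU}{\bm{U}}\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}\newcommand{\bX}{\bm{X}}\newcommand{\bZ}{\bm{Z}}
\newcommand{\bp}{\bm{p}}\newcommand{\br}{\bm{r}}\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}\newcommand{\by}{\bm{y}}\newcommand{\bz}{\bm{z}}
\newcommand{\bPi}{\bm{\Pi}}\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bdelta}{\bm{\delta}}\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cC}{\mathcal{C}}
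\newcommand{\cK}{\mathcal{K}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\RR}{\mathbb{R}}
\newcommand{\fro}{\mathsf{F}}\newcommand{\op}{\mathsf{op}}
\newcommand{\Xs}{\bX_{\star}}\newcommand{\ang}{\sin(\bU,\bU_{\star})}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\argmin}{argmin}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}

\title{Low-Rank Matrix Recovery with Anchored Scaled Methods: Accelerated and Robust Convergence from a Subspace Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

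\begin{abstract}
A low-rank matrix can be recovered from corrupted observations by minimizing a convex loss that is $L$-Lipschitz and $\mu$-sharp on low-rank matrices. With $\chi_f=L/\mu$, the scaled subgradient method of Tong, Ma and Chi needs $O(\chi_f^2\log\frac1\epsilon)$ iterations, provided that its initial Frobenius error is $O(1/\chi_f)$ times the smallest nonzero singular value of the target. We improve both the initialization and the rate under the same regularity assumptions. First, it suffices to know the column space up to a largest principal angle of $O(1/\chi_f)$. The initial error and the noise level may be arbitrarily large. Second, for least absolute deviations, $O(\chi_f\log\frac1\epsilon)$ iterations suffice, with no assumption on the spectral norm of the measurement operator. This is optimal among deterministic methods that apply the operator and its adjoint. When the assumptions hold at rank $k$ and the target has rank $r\le k$, the admissible angle grows to order $\sqrt{k/r}/\chi_f$. For general convex losses this threshold is tight: a constant factor above it, every first-order method needs exponentially many queries.
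\end{abstract}

\section{Introduction}

Matrix sensing, covariance sketching and phase retrieval all ask for a matrix $\Xs\in\RR^{n_1\times n_2}$ of small rank $r$, given linear observations $y_i\approx\cA_i(\Xs)$, $1\le i\le m$. When some observations are outliers, a standard approach is to minimize the least absolute deviations (LAD) loss $f(\bX)=\sum_i|\cA_i(\bX)-y_i|$ over factored matrices $\bX=\bL\bR^\top$. For this purpose, Tong, Ma and Chi \cite{TMC} introduced the scaled subgradient method (\texttt{ScaledSM}),
\begin{align}\label{eq:ssm}
\bL_{t+1}=\bL_t-\eta_t\bS_t\bR_t(\bR_t^\top\bR_t)^{-1},\qquad
\bR_{t+1}=\bR_t-\eta_t\bS_t^\top\bL_t(\bL_t^\top\bL_t)^{-1},
\end{align}
where $\bS_t\in\partial f(\bL_t\bR_t^\top)$. Their main theorem covers any convex $f$ that is $L$-Lipschitz and $\mu$-sharp on low-rank matrices. Its rate depends only on $\chi_f=L/\mu$, and not on the condition number $\kappa$ of $\Xs$. Two limitations remain, both there and in the extensions \cite{DJ,GCV,DJL}.
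\begin{itemize}
\item The guarantee is local. In \cite{TMC} the initial error must be at most $0.02\sigma_r(\Xs)/\chi_f$ in a Frobenius-type metric. Relative to $\|\Xs\|_\fro$, this can be as small as order $1/(\chi_f\kappa\sqrt r)$, so the condition number reappears in the initialization.
\item The iteration count is quadratic in $\chi_f$. This quantity is large when the fraction of outliers approaches one half, when the measurements are anisotropic, and in quadratic sampling at large rank.
\end{itemize}
This paper determines, up to constant factors, how far each limitation can be relaxed.

\subsection{Main contributions}

We fix an estimate $\bU$ of the column space, called the \emph{anchor}, and write every iterate as $(\bU+\bK)\bR^\top$ with $\bU^\top\bK=\bm0$ and $\|\bK\|_\op$ small. The linearization error of this parameterization is a small multiple of the distance travelled, at every scale. This leads to the following results, summarized in Table~\ref{tab:main}.
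\begin{itemize}
\item Under the assumptions on $f$ made in \cite{TMC}, an anchored version of \eqref{eq:ssm} converges linearly as soon as the sine of the largest principal angle between $\bU$ and the true column space is at most $0.09/\chi_f$ (Theorem~\ref{thm:sm}). No singular value of $\Xs$ enters the hypotheses, and the right factor may start at zero.
\item For the LAD loss, the same hypotheses yield an iteration complexity of $O(\chi_f\log\frac1\epsilon)$ in place of $O(\chi_f^2\log\frac1\epsilon)$ (Theorem~\ref{thm:pd}). The key is a primal-dual routine whose $O(1/N)$ rate is governed by the restricted Lipschitz constant alone. The complexity is optimal for deterministic methods (Proposition~\ref{prop:rate}).
\item If the assumptions hold at a rank $k\ge r$, the admissible angle grows to order $\sqrt{k/r}/\chi_f$, with the same rates (Theorem~\ref{thm:k}). A constant factor above this angle, halving the error of a general convex loss takes $\exp(\Omega(n/\sqrt k))$ first-order queries for $n\times n$ matrices, even with randomization (Theorem~\ref{thm:lower}).
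\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
\hline
Result & initialization & general convex loss & LAD loss\\ \hline\hline
\texttt{ScaledSM} \cite{TMC} & $\dist\lesssim\sigma_r(\Xs)/\chi_f$ & $\chi_f^2\log\frac1\epsilon$ & $\chi_f^2\log\frac1\epsilon$\\ \hline
Gauss--Newton \cite{DJ} & near a solution & $\chi_f^2\log\frac1\epsilon$ & $\chi_f^2\log\frac1\epsilon$\\ \hline
Theorems~\ref{thm:sm} and \ref{thm:pd} & $\ang\lesssim1/\chi_f$ & $\chi_f^2\log\frac1\epsilon$ & $\chi_f\log\frac1\epsilon$\\ \hline
Theorem~\ref{thm:k} (rank-$k$ assumptions) & $\ang\lesssim\sqrt{k/r}/\chi_f$ & $\chi_f^2\log\frac1\epsilon$ & $\chi_f\log\frac1\epsilon$\\ \hline
\end{tabular}
\caption{Iterations needed to reduce the error by a factor $\epsilon$ under restricted Lipschitz continuity and sharpness. The angle is defined in \eqref{eq:angle}, and $\dist$ in Remark~\ref{rem:compare}.}\label{tab:main}
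\end{table}

\subsection{Related work}

\paragraph{Preconditioned subgradient methods.} Local linear convergence of subgradient methods for robust matrix recovery is established in \cite{CCD,LZSV}, with rates that depend on $\kappa$. The preconditioner in \eqref{eq:ssm} was first analyzed for smooth losses in \cite{ScaledGD}, from which we also borrow the idea of projecting in the scaled metric. Davis and Jiang \cite{DJ} extend the rate of \cite{TMC} to general composite problems, and \cite{GCV,DJL} treat overparameterized factors. These results require a start near the solution and do not improve on the factor $\chi_f^2$.

\paragraph{Acceleration for structured nonsmooth losses.} Smoothing \cite{Nes} and primal-dual methods \cite{CP} converge at rate $O(1/N)$, and restarts turn this into a linear rate under sharpness \cite{GPS}. The closest result to Theorem~\ref{thm:pd} is due to Zheng, Aybat, Ma and Xue \cite{ZAMX}. For robust phase retrieval they obtain a local complexity $O(C_S\kappa_0\log\frac1\epsilon)$, where $\kappa_0$ is a condition number and $C_S\ge1$ depends on the row norms and the spectral norm of the design.

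For a general operator, the standard analysis replaces $L$ by $\sqrt m\|\cA\|$, where $\|\cA\|$ is the spectral norm. The assumptions of \cite{TMC} give no dimension-free control of this quantity. For example, appending the single measurement $\bX\mapsto LX_{1,1}$ at most doubles $L$, and forces $\sqrt m\|\cA\|\ge\sqrt mL$. We avoid the spectral norm by combining optimistic online learning \cite{RS} and coordinatewise adaptive stepsizes \cite{DHS,MY} with the Gaussian averaging argument behind the little Grothendieck inequality \cite{Pis}. Each of these ingredients is known. To our knowledge, the resulting guarantee is new.

\paragraph{Subspace information and global convergence.} Principal angles measure progress in the analysis of alternating minimization \cite{JNS}, and prior subspaces are used to weight the nuclear norm in \cite{EYW}. Tangent-space steps followed by truncation appear in \cite{WCCL}. When a mixed-norm restricted isometry property (RIP) holds at a sufficiently high rank, initialization is known to be unnecessary, both for hard thresholding \cite{FS} and for convex methods \cite{DW}; see also \cite{YHL}. What Theorem~\ref{thm:k} adds is the accelerated rate and the tight tradeoff between that rank and the initial angle. The global results of \cite{MF} rest on a different assumption, which controls the direction of the subgradient.

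\paragraph{Lower bounds.} Proposition~\ref{prop:rate} adapts the resisting-oracle bound for linear systems \cite{Nem}, whose randomized version was proved recently \cite{DEM,Sha}. Theorem~\ref{thm:lower} follows the classical strategy of making the oracle's answers independent of a hidden parameter \cite{NY}, with a construction specific to low-rank matrices.

\subsection{Paper organization and notation}

Section~\ref{sec:alg} presents the algorithms. Section~\ref{sec:theory} states the guarantees and lower bounds, and applies them to robust recovery. Section~\ref{sec:disc} discusses limitations. All proofs are in the appendix.

\paragraph{Notation.} We write $\|\cdot\|_\op$, $\|\cdot\|_\fro$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The pseudoinverse of $\bA$ is $\bA^\dagger$, and $\cP_r(\bA)$ is a best approximation of $\bA$ of rank at most $r$. The Euclidean projection onto a closed convex set $\cC$ is $\proj_\cC$.

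\section{Problem Formulation and Algorithms}\label{sec:alg}

The algorithms use the constants $L$, $\mu$ and $\chi_f=L/\mu$ of Section~\ref{sec:assume}, and a number $D>0$ with $D\ge\|\bX_0-\Xs\|_\fro$, where $\bX_0$ is the starting point.

\subsection{Problem formulation}

Let $\Xs\neq\bm0$ have rank \emph{at most} $r$ and compact SVD $\bU_\star\bSigma_\star\bV_\star^\top$. Let $f:\RR^{n_1\times n_2}\to\RR$ be convex. We call $f$ an \emph{LAD loss} if
\begin{align}\label{eq:lad}
f(\bX)=\sum_{i=1}^m\|\cA_i(\bX)-\by_i\|_2,
\end{align}
where each $\cA_i$ is a linear map into a Euclidean space. Scalar measurements give the $\ell_1$ loss, and a single block gives the unsquared $\ell_2$ loss.

An anchor is a matrix $\bU\in\RR^{n_1\times r}$ with orthonormal columns. With $\bPi\coloneqq\bI-\bU\bU^\top$, its quality is measured by
\begin{align}\label{eq:angle}
\ang\coloneqq\|\bPi\bU_\star\|_\op\in[0,1].
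\end{align}

\subsection{Anchored scaled subgradient method}

Set $\theta\coloneqq0.1/\chi_f$ and
\[
\cK\coloneqq\{\bK\in\RR^{n_1\times r}:\ \bU^\top\bK=\bm0,\ \|\bK\|_\op\le\theta\}.
\]
The iterates are $\bX_t\coloneqq(\bU+\bK_t)\bR_t^\top$, with $\bK_0=\bm0$ and $\bR_0$ arbitrary. Given $\bS_t\in\partial f(\bX_t)$, the method \texttt{AnchoredSM} updates
\begin{align}\label{eq:asm}
\begin{split}
\bK_{t+1}&\in\argmin_{\bK\in\cK}\ \big\|\big(\bK-\bK_t+\eta_t\bPi\bS_t\bR_t(\bR_t^\top\bR_t)^\dagger\big)\bR_t^\top\big\|_\fro,\\
\bR_{t+1}&=\bR_t-\eta_t\bS_t^\top\bU.
\end{split}
\end{align}
The first line is the scaled step of \eqref{eq:ssm} followed by a scaled projection. The columns of a minimizer can be taken in the column space of the unprojected step. The projection is therefore a convex problem in at most $r^2$ variables, and it does not involve $f$.

\paragraph{Stepsize schedules.} Let $\bP_t$ be the orthogonal projector onto the column space of $\bR_t$, and let $\bG_t\coloneqq\bU\bU^\top\bS_t+\bPi\bS_t\bP_t$. We use Polyak's or geometrically decaying stepsizes:
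\begin{align}\label{eq:steps}
\eta_t^{\mathsf P}\coloneqq\frac{f(\bX_t)-f(\Xs)}{\|\bG_t\|_\fro^2},\qquad
\eta_t^{\mathsf G}\coloneqq\frac{5\mu D}{9L^2}\,q^t,\quad\text{where } q\coloneqq1-\frac1{8\chi_f^2}.
\end{align}
Here and below, $0/0\coloneqq0$.

\subsection{Acceleration for least absolute deviations}

For the loss \eqref{eq:lad}, we replace the sign of each residual by a smoothed sign of its running sum. Each measurement chooses its own smoothing level.

The routine $\mathtt{PD}(\cC,\bZ_0,d)$ takes a closed convex set $\cC$, a point $\bZ_0\in\cC$ and a radius $d>0$. Let $N=\lceil50\chi_f\rceil$ and $\eta=d/(5L)$, and write $\br_{j,i}\coloneqq\cA_i(\bZ_j)-\by_i$. For $j=1,\dots,N$, compute
\begin{align}\label{eq:pd}
\begin{split}
\bp_{j,i}&=\br_{j-1,i}+\sum_{l=1}^{j-1}\br_{l,i},\qquad\qquad
h_{j-1,i}=\Big(\sum_{l=1}^{j-1}\|\br_{l,i}-\br_{l-1,i}\|_2^2\Big)^{1/2},\\
\bu_{j,i}&=\frac{\bp_{j,i}}{\max\{\|\bp_{j,i}\|_2,\,h_{j-1,i}\}},\qquad
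\bZ_j=\proj_\cC\Big(\bZ_{j-1}-\eta\sum_{i=1}^m\cA_i^*(\bu_{j,i})\Big).
\end{split}
\end{align}
The output is $\frac1N\sum_{j=1}^N\bZ_j$. Like a subgradient evaluation, each iteration applies $\cA=(\cA_i)_i$ and its adjoint once.

The method \texttt{AnchoredPD} freezes the preconditioner during each call. From the same start as above, it defines $\bR_{t+1}$ and $\bK_{t+1}\in\cK$ by
\begin{align}\label{eq:apd}
\begin{split}
\cC_t&\coloneqq\{\bU\bR^\top+\bK\bR_t^\top:\ \bR\in\RR^{n_2\times r},\ \bK\in\cK\},\\
\bU\bR_{t+1}^\top+\bK_{t+1}\bR_t^\top&=\mathtt{PD}\big(\cC_t,\ \bX_t,\ \tfrac{10}9\,2^{-t}D\big).
\end{split}
\end{align}
Projecting onto $\cC_t$ is the same operation as in \eqref{eq:asm}.

\subsection{A truncated variant}

A second outer loop allows intermediate iterates of higher rank. Let $\bX_0$ be any matrix of rank at most $r$, and let the columns of $\bV_t$ be an orthonormal basis of the row space of $\bX_t$. For a parameter $\omega\ge0$, set
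\begin{align}\label{eq:trunc}
\begin{split}
\cC_t&\coloneqq\{\bZ:\ \|\bPi\bZ(\bI-\bV_t\bV_t^\top)\|_*\le\omega\,2^{-t}D\},\\
\bX_{t+1}&=\cP_r\big(\mathtt{PD}(\cC_t,\bX_t,2^{-t}D)\big).
\end{split}
\end{align}
For $\omega=0$, the set $\cC_t$ is a linear space of matrices of rank at most $2r$, and the projection is explicit. For $\omega>0$, the projection requires singular value thresholding.

For a general convex $f$, we replace $\mathtt{PD}$ in \eqref{eq:trunc} by the projected subgradient routine $\mathtt{SG}(\cC,\bZ_0,d)$. It takes $N=\lceil100\chi_f^2\rceil$ steps $\bZ_j=\proj_\cC(\bZ_{j-1}-\eta\bS_{j-1})$, with $\bS_{j-1}\in\partial f(\bZ_{j-1})$ and $\eta=d/(L\sqrt N)$, and returns $\frac1N\sum_{j=0}^{N-1}\bZ_j$.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Geometric assumptions}\label{sec:assume}

We use the conditions of \cite[Definitions 1--3]{TMC}, stated at a rank $k\ge r$.

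\begin{definition}[Restricted Lipschitz continuity]
The function $f$ is rank-$k$ restricted $L$-Lipschitz if $|f(\bX+\bM)-f(\bX)|\le L\|\bM\|_\fro$ for all $\bX$ and all $\bM$ with $\rank(\bM)\le2k$.
\end{definition}

\begin{definition}[Restricted sharpness]
The function $f$ is rank-$k$ restricted $\mu$-sharp with slack $\xi\ge0$ if $f(\bX)-f(\Xs)\ge\mu\|\bX-\Xs\|_\fro-\xi$ whenever $\rank(\bX)\le k$.
\end{definition}

A convex function with both properties, where $\mu>0$, is called \emph{rank-$k$ regular} with parameters $(L,\mu,\xi)$. Letting $\|\bX\|_\fro\to\infty$ shows that $\chi_f=L/\mu\ge1$.

\subsection{Main results}

Our first theorem replaces the local initialization of \cite{TMC} by a condition on the column space alone. It is proved in Appendix~\ref{app:sm}.

\begin{theorem}[Convergence from a subspace estimate]\label{thm:sm}
Let $f$ be rank-$r$ regular with parameters $(L,\mu,\xi)$, and suppose that
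\begin{align}\label{eq:init}
\ang\le0.09/\chi_f.
\end{align}
Then for any $\bR_0$ and all $t\ge0$, \texttt{AnchoredSM} with stepsizes $\eta_t^{\mathsf G}$ satisfies
\[
\|\bX_t-\Xs\|_\fro\le\max\Big\{1.25\Big(1-\frac1{8\chi_f^2}\Big)^tD,\ \frac{11\xi}\mu\Big\}.
\]
If $\xi=0$, the same bound holds with stepsizes $\eta_t^{\mathsf P}$.
\end{theorem}

\begin{remark}[Comparison with \texttt{ScaledSM}]\label{rem:compare}
Theorems 1 and 2 of \cite{TMC} assume $\rank(\Xs)=r$ and $\dist\le0.02\sigma_r(\Xs)/\chi_f$, where
\[
\dist^2=\inf_{\bQ\text{ invertible}}\|\bL_0\bQ\bSigma_\star^{1/2}-\bU_\star\bSigma_\star\|_\fro^2+\|\bR_0\bQ^{-\top}\bSigma_\star^{1/2}-\bV_\star\bSigma_\star\|_\fro^2.
\]
If $\bU$ spans the columns of $\bL_0$, then $\|\bPi\bU_\star\bSigma_\star\|_\fro\le\dist$, and so $\|\bPi\bU_\star\|_\fro\le0.02/\chi_f$. Hence every initialization allowed there satisfies \eqref{eq:init}. Condition \eqref{eq:init} uses the spectral norm instead, and asks nothing of the row space or the singular values. Theorem~\ref{thm:sm} also removes the noise restriction $\xi\le10^{-3}\sigma_r(\Xs)\mu/\chi_f$ of \cite{TMC}, and its contraction factor is smaller than their $(1-0.16/\chi_f^2)^{1/2}$.
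\end{remark}

For the LAD loss, the same hypotheses give a quadratic improvement in $\chi_f$. The proof is in Appendix~\ref{app:pd}.

\begin{theorem}[Accelerated convergence]\label{thm:pd}
Let $f$ be an LAD loss that is rank-$r$ regular with parameters $(L,\mu,\xi)$, and assume \eqref{eq:init}. Run $T\ge1$ rounds of \texttt{AnchoredPD} from any $\bR_0$, for a total of $T\lceil50\chi_f\rceil$ iterations. If $\widehat\bX$ has the smallest loss among $\bX_1,\dots,\bX_T$, then
\[
\|\widehat\bX-\Xs\|_\fro\le\max\{2^{-T}D,\ 4.5\,\xi/\mu\}.
\]
\end{theorem}

The reason no spectral norm appears is as follows. The total error of the dual updates in \eqref{eq:pd} is $O(\sum_ih_{N,i})$. This sum is comparable to $\mathbb E\sum_i\|\cA_i(\bM)\|_2$, where $\bM$ is a Gaussian combination of the increments $\bZ_j-\bZ_{j-1}$. Because the preconditioner is frozen, $\bM$ has rank at most $2r$, and restricted Lipschitz continuity applies to it.

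Regularity at a higher rank permits a worse anchor, as we prove in Appendix~\ref{app:k}.

\begin{theorem}[Higher-rank regularity]\label{thm:k}
Let $f$ be rank-$k$ regular with parameters $(L,\mu,\xi)$, where $k\ge3r$, and suppose that
\begin{align}\label{eq:initk}
\ang\le\frac{\sqrt{k/r}}{160\chi_f}.
\end{align}
Run \eqref{eq:trunc} with $\omega=\sqrt k/(160\chi_f)$, using $\mathtt{SG}$ for a general loss or $\mathtt{PD}$ for an LAD loss. Then $\|\bX_T-\Xs\|_\fro\le2^{-T}D$ for every $T$ with $2^{-T}D\ge10\xi/\mu$. The iteration counts are $T\lceil100\chi_f^2\rceil$ and $T\lceil50\chi_f\rceil$, respectively. In particular, if $k\ge(160\chi_f)^2r$, the conclusion holds for every anchor and every $\bX_0$ of rank at most $r$.
\end{theorem}

For $r\le k<3r$, condition \eqref{eq:initk} implies \eqref{eq:init}. Thus \eqref{eq:initk} yields dimension-free convergence for every $k\ge r$.

\subsection{Lower bounds}

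The angle in \eqref{eq:initk} is optimal up to a constant factor. A first-order oracle returns $f(\bX)$ and one subgradient at any queried matrix $\bX$, of any rank. The next result is proved in Appendix~\ref{app:lower}.

\begin{theorem}[Optimality of the initialization]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $1\le r\le k$ and $\chi\ge19\sqrt{k/r}$, and put $\alpha\coloneqq19\sqrt{k/r}/\chi$. Let $p\ge144k$ be a multiple of $r$, and let $n_1=n_2=r+p$, $\bU=[\bI_r,\bm0]^\top$ and $\bX_0=\bU\bU^\top$. There is a random pair $(f,\Xs)$, with a first-order oracle for $f$, such that:
\begin{enumerate}
\item[(i)] $f$ is always rank-$k$ regular with parameters $(\chi,1,0)$;
\item[(ii)] $\Xs$ always has rank $r$ and condition number $1$, with $\ang\le\alpha$ and $\|\bX_0-\Xs\|_\op\le2\alpha\sigma_r(\Xs)$;
\item[(iii)] the output $\widehat\bX$ of any randomized algorithm making at most $N$ queries satisfies
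\[
\mathbb P\big(\|\widehat\bX-\Xs\|_\fro\le\tfrac12\|\bX_0-\Xs\|_\fro\big)\le(2N+1)\,e^{-cp/\sqrt k}.
\]
\end{enumerate}
\end{theorem}

The accelerated rate is also optimal, even with an exact anchor. See Appendix~\ref{app:rate} for the proof.

\begin{proposition}[Optimality of the rate]\label{prop:rate}
Let $\chi\ge4$, $N\ge1$ and $n_2\ge4N+2$. Consider a deterministic algorithm that receives $\by$ and the column space of $\Xs$, and accesses $\cA$ through at most $N$ applications of $\cA$ or $\cA^*$. There is an instance $\by=\cA(\Xs)$ with $\rank(\Xs)=1$, whose $\ell_1$ loss is regular at every rank with $\xi=0$ and $L/\mu=\chi$, on which
\[
\|\widehat\bX-\Xs\|_\fro\ge\tfrac12e^{-24N/\chi}\|\Xs\|_\fro.
\]
\end{proposition}

\subsection{A case study: robust low-rank matrix recovery}

Let $\by_i=\cA_i(\Xs)+\bw_i+\bs_i$. The noise obeys $\sum_i\|\bw_i\|_2\le\sigma_w$, and the outliers $\bs_i$ are arbitrary on a set $\cS$ and zero elsewhere. As in \cite{CCD,TMC}, assume the upper mixed-norm RIP and the $\cS$-outlier bound: whenever $\rank(\bM)\le2r$,
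\begin{align}\label{eq:rip}
\sum_i\|\cA_i(\bM)\|_2\le\delta_2\|\bM\|_\fro,\qquad
\sum_{i\notin\cS}\|\cA_i(\bM)\|_2-\sum_{i\in\cS}\|\cA_i(\bM)\|_2\ge\delta_3\|\bM\|_\fro.
\end{align}
In this setting the accelerated rate needs only linear projections, as shown in Appendix~\ref{app:rip}.

\begin{proposition}\label{prop:rip}
Under \eqref{eq:rip}, the loss \eqref{eq:lad} is rank-$r$ regular with parameters $(\delta_2,\delta_3,2\sigma_w)$. If also $\ang\le\delta_3/(30\delta_2)$, then \eqref{eq:trunc} with $\omega=0$ achieves $\|\bX_T-\Xs\|_\fro\le2^{-T}D$ in $T\lceil50\delta_2/\delta_3\rceil$ iterations, for every $T$ with $2^{-T}D\ge20\sigma_w/\delta_3$.
\end{proposition}

With scalar measurements, one such iteration applies $\cA$ to a factored matrix of rank at most $2r$, multiplies $\cA^*(\bu_j)$ by $\bU$ and $\bV_t$, and uses $O(m+(n_1+n_2)r^2)$ further operations. This is the cost of an iteration of \texttt{ScaledSM}, up to a constant factor.

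We now use the high-probability estimates of \cite{CCD}, as recorded in \cite[Section 3.3]{TMC}, for a fixed set $\cS$ of size $p_sm$ with $p_s<1/2$. We take $\sigma_w=0$.
\begin{itemize}
\item \emph{Gaussian matrix sensing.} Here $\delta_2\lesssim1$ and $\delta_3\gtrsim1-2p_s$ once $m\gtrsim\frac{(n_1+n_2)r}{(1-2p_s)^2}\log\frac2{1-2p_s}$. The complexity is $O(\frac1{1-2p_s}\log\frac1\epsilon)$, compared with $O(\frac1{(1-2p_s)^2}\log\frac1\epsilon)$ in \cite{TMC}. Applying these estimates at rank $k\asymp r/(1-2p_s)^2$, Theorem~\ref{thm:k} gives the same complexity from $\bX_0=\bm0$ and any anchor, once $m\gtrsim\frac{(n_1+n_2)r}{(1-2p_s)^4}\log\frac2{1-2p_s}$.
\item \emph{Quadratic sampling.} Here $\Xs\in\RR^{n\times n}$ is positive semidefinite, and $\cA_i(\bX)=\frac1m\bm a_i^\top\bX\bm a_i$ with standard Gaussian $\bm a_i$. On symmetric matrices of rank at most $4r$, the bounds \eqref{eq:rip} hold with $\delta_2\lesssim\sqrt r$ and $\delta_3\gtrsim1-2p_s$ once $m\gtrsim\frac{nr^2}{(1-2p_s)^2}\log\frac{2\sqrt r}{1-2p_s}$. Append the uncorrupted block $\bX\mapsto\frac{\delta_3}2(\bX-\bX^\top)$, with observation $\bm0$. Splitting $\bM$ into its symmetric and antisymmetric parts gives \eqref{eq:rip} with constants $(2\delta_2,\delta_3)$. The complexity is $O(\frac{\sqrt r}{1-2p_s}\log\frac1\epsilon)$, compared with $O(\frac r{(1-2p_s)^2}\log\frac1\epsilon)$ in \cite{TMC}.
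\end{itemize}

\section{Discussions}\label{sec:disc}

Under restricted Lipschitz continuity and sharpness, fast recovery requires only a column-space estimate with angle of order $\sqrt{k/r}/\chi_f$. For least absolute deviations, the complexity is then linear in $\chi_f$.

The lower bounds concern worst-case instances in high dimension, and particular random designs may allow more. The hard losses in Theorem~\ref{thm:lower} are general convex functions, so the optimal angle within the LAD class remains open. Our methods use $L$, $\mu$ and $D$ as inputs, and the analysis treats projections as exact. We have neither optimized the constants nor tested the methods numerically. A parameter-free version would be a natural next step.

\appendix

\section{Technical Lemmas}

Throughout the appendix we use $\theta\le0.1$ and $L\theta=0.1\mu$. The first lemma describes the anchored parameterization.

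\begin{lemma}\label{lem:gauge}
Assume \eqref{eq:init} and let $\bR_\star\coloneqq\Xs^\top\bU$. Then $\Xs=(\bU+\bK_\star)\bR_\star^\top$ for some $\bK_\star\in\cK$. For $\bX=(\bU+\bK)\bR^\top$ with $\bK\in\cK$, define
\[
\bE\coloneqq\bU(\bR-\bR_\star)^\top+(\bK-\bK_\star)\bR^\top,\qquad e\coloneqq\|\bE\|_\fro.
\]
Then $\|\bR-\bR_\star\|_\fro\le e$, and $\bX-\Xs-\bE$ has rank at most $r$ and Frobenius norm at most $\theta e$. In particular, $0.9e\le\|\bX-\Xs\|_\fro\le1.1e$.
\end{lemma}

\begin{proof}
Let $s=\ang$. We have $\bU_\star^\top\bU\bU^\top\bU_\star=\bI-\bU_\star^\top\bPi\bU_\star\succeq(1-s^2)\bI$, so $\bU^\top\bU_\star$ has full column rank. Put $\bK_\star=\bPi\bU_\star(\bU^\top\bU_\star)^\dagger$. Then $\|\bK_\star\|_\op\le s/\sqrt{1-s^2}\le\theta$ and $\bK_\star\bR_\star^\top=\bPi\Xs$, which gives the factorization.

The two terms of $\bE$ are orthogonal, so $\|\bR-\bR_\star\|_\fro\le e$. The remaining claims follow from the identity $\bX-\Xs-\bE=\bK_\star(\bR-\bR_\star)^\top$.
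\end{proof}

The next lemma concerns a single measurement, so we drop the index $i$. It is an optimistic regret bound of the type studied in \cite{RS,MY}.

\begin{lemma}\label{lem:regret}
For any vectors $\br_0,\dots,\br_N$, define $\bp_j$, $h_j$ and $\bu_j$ as in \eqref{eq:pd}. Then
\[
\Big\|\sum_{j=1}^N\br_j\Big\|_2\le\sum_{j=1}^N\langle\bu_j,\br_j\rangle+\frac72h_N.
\]
\end{lemma}

\begin{proof}
For $h\ge0$, let $H_h(\bz)\coloneqq\max_{\|\bu\|_2\le1}\{\langle\bu,\bz\rangle-\frac h2\|\bu\|_2^2\}$. This function is $1$-Lipschitz, nonincreasing in $h$, and at least $\|\bz\|_2-h/2$. For $h>0$, its gradient is the projection of $\bz/h$ onto the unit ball, which is $1/h$-Lipschitz in $\bz$.

Write $\bz_j=\sum_{l=1}^j\br_l$ and $\bdelta_j=\br_j-\br_{j-1}$. Then $\bp_j=\bz_{j-1}+\br_{j-1}$ and $\bz_j=\bp_j+\bdelta_j$. Since $\bu_j$ attains the maximum defining $H_{h_{j-1}}(\bp_j)$,
\begin{align}\label{eq:reg1}
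H_{h_{j-1}}(\bp_j)\le H_{h_{j-1}}(\bz_{j-1})+\langle\bu_j,\br_{j-1}\rangle.
\end{align}
Let $b_j\coloneqq H_{h_{j-1}}(\bz_j)-H_{h_{j-1}}(\bp_j)-\langle\bu_j,\bdelta_j\rangle$. Lipschitz continuity gives $b_j\le2\|\bdelta_j\|_2$. Smoothness gives $2h_{j-1}b_j\le\|\bdelta_j\|_2^2$, which is trivial when $h_{j-1}=0$. Since $h_j\le h_{j-1}+\|\bdelta_j\|_2$,
\[
b_j(2h_{j-1}+\|\bdelta_j\|_2)\le3\|\bdelta_j\|_2^2=3(h_j^2-h_{j-1}^2)\le3(h_j-h_{j-1})(2h_{j-1}+\|\bdelta_j\|_2).
\]
Thus $b_j\le3(h_j-h_{j-1})$; if $\bdelta_j=\bm0$, both sides vanish. Combining this with \eqref{eq:reg1} and monotonicity in $h$ gives
\[
H_{h_j}(\bz_j)\le H_{h_{j-1}}(\bz_{j-1})+\langle\bu_j,\br_j\rangle+3(h_j-h_{j-1}).
\]
Sum over $j$, and use $h_0=0$, $\bz_0=\bm0$ and $H_{h_N}(\bz_N)\ge\|\bz_N\|_2-h_N/2$.
\end{proof}

The last lemma is the source of the acceleration.

\begin{lemma}\label{lem:inner}
Let $\cC$ be a closed convex subset of a linear space $\mathcal E$ of matrices. Let $\nu$ be a seminorm on $\mathcal E$ with $\nu\le\tau$ on $\cC$, and suppose that
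\begin{align}\label{eq:flat}
|f(\bX+\bM)-f(\bX)|\le L\big(\|\bM\|_\fro+\nu(\bM)\big)\qquad\text{for all }\bX\text{ and all }\bM\in\mathcal E.
\end{align}
Let $\bar\bZ$ be the output of $\mathtt{SG}(\cC,\bZ_0,d)$, or of $\mathtt{PD}(\cC,\bZ_0,d)$ when $f$ is an LAD loss. Then every $\bZ\in\cC$ with $\|\bZ-\bZ_0\|_\fro\le d$ satisfies
\[
f(\bar\bZ)-f(\bZ)\le0.1\mu d+7L\tau.
\]
\end{lemma}

\begin{proof}
Write $\bM_j=\bZ_j-\bZ_{j-1}$, so that $\nu(\bM_j)\le2\tau$, and let $V=\sum_j\|\bM_j\|_\fro^2$. If $\bZ_j=\proj_\cC(\bZ_{j-1}-\eta\bG)$, the optimality condition of the projection gives
\begin{align}\label{eq:three}
2\eta\langle\bG,\bZ_j-\bZ\rangle\le\|\bZ_{j-1}-\bZ\|_\fro^2-\|\bZ_j-\bZ\|_\fro^2-\|\bM_j\|_\fro^2.
\end{align}

\emph{The routine $\mathtt{PD}$.} Since $\|\bu_{j,i}\|_2\le1$,
\[
\sum_i\langle\bu_{j,i},\br_{j,i}\rangle\le f(\bZ)+\Big\langle\sum_i\cA_i^*(\bu_{j,i}),\ \bZ_j-\bZ\Big\rangle.
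\]
Also $Nf(\bar\bZ)=\sum_i\|\sum_{j=1}^N\br_{j,i}\|_2$. Applying Lemma~\ref{lem:regret} to each $i$ and summing \eqref{eq:three} over $j$, we obtain
\begin{align}\label{eq:gap}
N\big(f(\bar\bZ)-f(\bZ)\big)\le\frac{d^2-V}{2\eta}+\frac72\sum_ih_{N,i}.
\end{align}

To bound the last sum, let $g_1,g_2,\dots$ be independent standard Gaussians. For $\lambda_a\ge0$, the Cauchy--Schwarz inequality gives $(\sum_a\lambda_ag_a^2)^{1/2}(\sum_a\lambda_a)^{1/2}\ge\sum_a\lambda_a|g_a|$. Hence every centered Gaussian vector $\bm\zeta$ satisfies $(\mathbb E\|\bm\zeta\|_2^2)^{1/2}\le\sqrt{\pi/2}\;\mathbb E\|\bm\zeta\|_2$.

Take $\bM=\sum_{j=1}^Ng_j\bM_j\in\mathcal E$. Then $\mathbb E\|\cA_i(\bM)\|_2^2=h_{N,i}^2$, and \eqref{eq:flat} gives
\[
\sum_i\|\cA_i(\bM)\|_2=\lim_{a\to\infty}\frac{f(a\bM)-f(\bm0)}a\le L\big(\|\bM\|_\fro+\nu(\bM)\big).
\]
Since $\mathbb E\|\bM\|_\fro\le\sqrt V$ and $\mathbb E\,\nu(\bM)\le2\tau N\sqrt{2/\pi}$, it follows that
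\[
\sum_ih_{N,i}\le\sqrt{\pi/2}\;\mathbb E\sum_i\|\cA_i(\bM)\|_2\le\sqrt{\pi/2}\,L\sqrt V+2NL\tau.
\]
Insert this into \eqref{eq:gap}. Using $\frac72\sqrt{\pi/2}\le5$ and $5L\sqrt V-\frac V{2\eta}\le\frac{25}2\eta L^2$, we get
\[
f(\bar\bZ)-f(\bZ)\le\frac1N\Big(\frac{d^2}{2\eta}+\frac{25\eta L^2}2\Big)+7L\tau=\frac{5Ld}N+7L\tau.
\]
The claim follows from $N\ge50\chi_f$.

\emph{The routine $\mathtt{SG}$.} Convexity and \eqref{eq:flat} give
\[
\langle\bS_{j-1},-\bM_j\rangle\le f(\bZ_{j-1}-\bM_j)-f(\bZ_{j-1})\le L\|\bM_j\|_\fro+2L\tau\le\frac{\|\bM_j\|_\fro^2}{2\eta}+\frac{\eta L^2}2+2L\tau.
\]
Moreover, $f(\bZ_{j-1})-f(\bZ)\le\langle\bS_{j-1},-\bM_j\rangle+\langle\bS_{j-1},\bZ_j-\bZ\rangle$. Averaging over $j$ and using \eqref{eq:three},
\[
f(\bar\bZ)-f(\bZ)\le\frac{d^2}{2\eta N}+\frac{\eta L^2}2+2L\tau=\frac{Ld}{\sqrt N}+2L\tau.
\]
The claim follows from $N\ge100\chi_f^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sm}}\label{app:sm}

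Let $\bE_t$ and $e_t$ be the quantities of Lemma~\ref{lem:gauge} at $(\bK_t,\bR_t)$, and let $\Delta_t\coloneqq f(\bX_t)-f(\Xs)$. That lemma and sharpness give
\begin{align}\label{eq:sharp}
e_0\le\tfrac{10}9D,\qquad\Delta_t\ge0.9\mu e_t-\xi.
\end{align}
The subgradient inequality and restricted Lipschitz continuity imply $|\langle\bS_t,\bM\rangle|\le L\|\bM\|_\fro$ whenever $\rank(\bM)\le2r$.

The matrix $\bG_t$ is the orthogonal projection of $\bS_t$ onto the linear space of all matrices $\bU\bA^\top+\bB\bR_t^\top$. This space contains $\bE_t$, and its elements have rank at most $2r$. Therefore $\|\bG_t\|_\fro\le L$. By Lemma~\ref{lem:gauge} and convexity,
\begin{align}\label{eq:aim}
\langle\bG_t,\bE_t\rangle=\langle\bS_t,\bE_t\rangle\ge\langle\bS_t,\bX_t-\Xs\rangle-L\theta e_t\ge\Delta_t-0.1\mu e_t.
\end{align}

By \eqref{eq:asm}, $\bK_{t+1}\bR_t^\top$ is the projection of $\bK_t\bR_t^\top-\eta_t\bPi\bS_t\bP_t$ onto the compact convex set $\cK\bR_t^\top$, which contains $\bK_\star\bR_t^\top$. Projections are nonexpansive. Treating the components along $\bU$ and orthogonal to $\bU$ separately, we obtain
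\[
\|\bU(\bR_{t+1}-\bR_\star)^\top+(\bK_{t+1}-\bK_\star)\bR_t^\top\|_\fro\le\|\bE_t-\eta_t\bG_t\|_\fro.
\]
The matrix on the left differs from $\bE_{t+1}$ by $(\bK_{t+1}-\bK_\star)(\bR_{t+1}-\bR_t)^\top$. Since $\|\bR_{t+1}-\bR_t\|_\fro\le\eta_t\|\bG_t\|_\fro$,
\begin{align}\label{eq:onestep}
e_{t+1}\le\|\bE_t-\eta_t\bG_t\|_\fro+2\theta\eta_t\|\bG_t\|_\fro.
\end{align}

Let $d_t\coloneqq\frac{10}9Dq^t$. We show by induction that $e_t\le\max\{d_t,10\xi/\mu\}$. The theorem then follows from $\|\bX_t-\Xs\|_\fro\le1.1e_t$. The base case is \eqref{eq:sharp}.

\subsection{Convergence with Polyak's stepsizes}

Here $\xi=0$. If $e_t=0$, then $\eta_t=0$ and $e_{t+1}=0$. Otherwise, \eqref{eq:sharp} and \eqref{eq:aim} give $\langle\bG_t,\bE_t\rangle\ge\frac89\Delta_t>0$. Put
\[
z\coloneqq\eta_t\|\bG_t\|_\fro=\frac{\Delta_t}{\|\bG_t\|_\fro}\ge\frac{0.9e_t}{\chi_f}.
\]
Then $\|\bE_t-\eta_t\bG_t\|_\fro^2\le e_t^2-\frac79z^2$ and $2\theta z\le\frac29z^2/e_t$. Using $\sqrt{1-x}\le1-x/2$ in \eqref{eq:onestep},
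\[
e_{t+1}\le e_t-\Big(\frac7{18}-\frac29\Big)\frac{z^2}{e_t}\le\Big(1-\frac{0.135}{\chi_f^2}\Big)e_t\le qe_t.
\]

\subsection{Convergence with geometrically decaying stepsizes}

Let $b\coloneqq\max\{d_t,10\xi/\mu\}\ge e_t$ and $a\coloneqq\eta_t\mu=d_t/(2\chi_f^2)\le b/2$. Then $\eta_t^2L^2=ad_t/2\le ab/2$ and $2\eta_t\xi\le0.2ab$. By \eqref{eq:sharp} and \eqref{eq:aim},
\[
\|\bE_t-\eta_t\bG_t\|_\fro^2\le e_t^2-1.6ae_t+0.7ab\le b^2-0.9ab\le(b-0.45a)^2.
\]
The middle step holds because $b\ge1.6a$, so the convex function $e\mapsto e^2-1.6ae$ attains its maximum on $[0,b]$ at $b$. Since $2\theta\eta_tL=0.2a$, inequality \eqref{eq:onestep} yields
\[
e_{t+1}\le b-\frac a4=b-\frac{d_t}{8\chi_f^2}\le\max\{d_{t+1},10\xi/\mu\}.
\]
This completes the induction. \qed

\section{Proof of Theorem~\ref{thm:pd}}\label{app:pd}

Define $\bE_t$, $e_t$ and $\Delta_t$ as in Appendix~\ref{app:sm}, so that \eqref{eq:sharp} holds. Now let $d_t\coloneqq\frac{10}92^{-t}D$ and $b_t\coloneqq\max\{d_t,10\xi/\mu\}$. We claim that
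\begin{align}\label{eq:round}
e_t\le d_t\quad\Longrightarrow\quad e_{t+1}\le b_t/2\ \text{ and }\ \Delta_{t+1}\le0.35\mu b_t.
\end{align}

The set $\cC_t$ in \eqref{eq:apd} lies in a linear space of matrices of rank at most $2r$. Hence Lemma~\ref{lem:inner} applies with $\nu=0$ and $\tau=0$. The point $\bZ\coloneqq\bU\bR_\star^\top+\bK_\star\bR_t^\top$ lies in $\cC_t$ and satisfies $\bX_t-\bZ=\bE_t$. If $e_t\le d_t$, the output $\bar\bZ$ of the round therefore obeys $f(\bar\bZ)\le f(\bZ)+0.1\mu d_t$.

The differences
\[
\bZ-\Xs=\bK_\star(\bR_t-\bR_\star)^\top,\qquad\bX_{t+1}-\bar\bZ=\bK_{t+1}(\bR_{t+1}-\bR_t)^\top
\]
have rank at most $r$. Their Frobenius norms are at most $\theta e_t$ and $\theta(e_t+e_{t+1})$, respectively. Restricted Lipschitz continuity gives
\[
\Delta_{t+1}\le0.1\mu d_t+0.1\mu(2e_t+e_{t+1})\le\mu(0.3d_t+0.1e_{t+1}).
\]
Together with \eqref{eq:sharp}, this yields $0.8e_{t+1}\le0.3d_t+\xi/\mu\le0.4b_t$. Both conclusions of \eqref{eq:round} follow.

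Let $t$ be the first index in $\{0,\dots,T-1\}$ with $d_t<10\xi/\mu$, or let $t=T-1$ if there is none. For all $l<t$ we have $b_l=d_l$, so induction with \eqref{eq:round} gives $e_t\le d_t$. Since $f(\widehat\bX)\le f(\bX_{t+1})$, sharpness and \eqref{eq:round} imply
\[
\|\widehat\bX-\Xs\|_\fro\le\frac{\Delta_{t+1}+\xi}\mu\le0.45b_t\le\max\{0.45d_{T-1},\ 4.5\xi/\mu\}.
\]
Finally, $0.45d_{T-1}=2^{-T}D$. \qed

\section{Proof of Theorem~\ref{thm:k}}\label{app:k}

Fix $t<T$ and let $d\coloneqq2^{-t}D$, so that $\xi/\mu\le d/20$. Assume inductively that $\|\bX_t-\Xs\|_\fro\le d$, and let $\bar\bZ$ be the output of the inner routine. Since $\rank(\Xs)\le r$, we have $\|\cP_r(\bar\bZ)-\Xs\|_\fro\le2\|\bar\bZ-\Xs\|_\fro$. It therefore suffices to prove
\begin{align}\label{eq:goal}
\|\bar\bZ-\Xs\|_\fro\le d/4.
\end{align}

Let $\cT$ be the linear space of all matrices $\bU\bA^\top+\bB\bV_t^\top$. It contains $\bX_t$, and the projection onto its orthogonal complement is $\cP^\perp(\bM)=\bPi\bM(\bI-\bV_t\bV_t^\top)$. Because $\bX_t(\bI-\bV_t\bV_t^\top)=\bm0$,
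\begin{align}\label{eq:normal}
\|\cP^\perp(\Xs)\|_\fro=\|\bPi\bU_\star\bU_\star^\top(\Xs-\bX_t)(\bI-\bV_t\bV_t^\top)\|_\fro\le\ang\,d.
\end{align}
The matrix $\cP^\perp(\Xs)$ has rank at most $r$, so \eqref{eq:initk} gives $\|\cP^\perp(\Xs)\|_*\le\omega d$. Thus $\cC_t$ contains both $\bX_t$ and $\Xs$.

Let $\ell\coloneqq k-2r\ge k/3$ and $\nu(\bM)\coloneqq\|\cP^\perp(\bM)\|_*/\sqrt\ell$. On $\cC_t$ we have
\[
\nu\le\frac{\sqrt3\,d}{160\chi_f}\le\tau\coloneqq\frac d{90\chi_f}.
\]
We use the block decomposition of \cite{RFP}. For any $\bM$, split the SVD of $\cP^\perp(\bM)$ into consecutive groups $\bN_1,\bN_2,\dots$ of $\ell$ singular values, in decreasing order. Then $\|\bN_{a+1}\|_\fro\le\|\bN_a\|_*/\sqrt\ell$, and so $\sum_{a\ge2}\|\bN_a\|_\fro\le\nu(\bM)$. The remainder $\bM'\coloneqq\bM-\sum_{a\ge2}\bN_a$ has rank at most $2r+\ell=k$, and $\|\bM'\|_\fro\le\|\bM\|_\fro$ by orthogonality.

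Applying restricted Lipschitz continuity to each piece proves \eqref{eq:flat} on the whole matrix space. Lemma~\ref{lem:inner} with $\bZ=\Xs$ then gives
\[
f(\bar\bZ)-f(\Xs)\le0.1\mu d+7L\tau.
\]
Now apply the same decomposition to $\bar\bZ\in\cC_t$. It produces a matrix $\bar\bZ'$ of rank at most $k$ with $\|\bar\bZ-\bar\bZ'\|_\fro\le\tau$ and $f(\bar\bZ')\le f(\bar\bZ)+L\tau$. Sharpness at $\bar\bZ'$ yields
\[
\|\bar\bZ-\Xs\|_\fro\le\tau+\frac{0.1\mu d+8L\tau+\xi}\mu\le0.1d+9\chi_f\tau+\frac d{20}=\frac d4.
\]
This is \eqref{eq:goal}. The last statement of the theorem follows from $\ang\le1$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Construction}

Split $\{1,\dots,p\}$ into $r$ equal blocks, and let $\beps\in\{\pm1\}^p$ be uniformly random. Let the $a$-th column of $\bW\in\RR^{p\times r}$ equal $\sqrt{r/p}\,\beps$ on block $a$ and zero elsewhere. Then $\bW^\top\bW=\bI_r$. Put $\bP=\bW\bW^\top$, $\bP_\perp=\bI-\bP$, and
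\[
\Xs\coloneqq\begin{bmatrix}\bI_r\\\alpha\bW\end{bmatrix}\begin{bmatrix}\bI_r\\\alpha\bW\end{bmatrix}^\top=\begin{bmatrix}\bI_r&\alpha\bW^\top\\\alpha\bW&\alpha^2\bP\end{bmatrix}.
\]
All nonzero singular values of $\Xs$ equal $1+\alpha^2$. Also $\ang=\alpha/\sqrt{1+\alpha^2}$ and $\|\bX_0-\Xs\|_\op\le\alpha+\alpha^2$. Since $\alpha\le1$, this proves (ii).

Define the deterministic numbers
\[
D\coloneqq\|\bX_0-\Xs\|_\fro=\alpha\sqrt{r(2+\alpha^2)}\le\alpha\sqrt{3r},\qquad
\beta\coloneqq\frac{3D}{\alpha^2r}\le\frac{3\sqrt3}{\alpha\sqrt r}.
\]
Write $\bX_{12},\bX_{21},\bX_{22}$ for the blocks of $\bX$ in the partition above. For $\bQ\in\RR^{p\times p}$, let
\begin{align*}
h(\bX)&\coloneqq\|\bX-\Xs\|_\fro+\beta\big(\sqrt k\,\|\bP_\perp\bX_{22}\bP_\perp\|_\fro-\tr(\bP_\perp\bX_{22}\bP_\perp)\big),\\
g_{\bQ}(\bX)&\coloneqq D+\|\bX-\bX_0\|_\fro+\beta\big(2\sqrt k\,\langle\bQ,\bX_{22}\rangle-\tr\bX_{22}\big).
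\end{align*}
The loss is the convex function
\[
f\coloneqq\max\Big\{h,\ \max_{\bQ\in\cQ}g_{\bQ}\Big\},\qquad
\cQ\coloneqq\Big\{\bQ:\ \|\bQ\|_\fro\le1,\ \langle\bQ,\bP\rangle\le\frac r{6\sqrt k}\Big\}.
\]

\subsection{Regularity}

We use the inequality $|\tr\bM|\le\sqrt{\rank(\bM)}\,\|\bM\|_\fro$. Along directions of rank at most $2k$, every function in the maximum has Lipschitz constant at most
\[
1+(2+\sqrt2)\beta\sqrt k\le1+\frac{18\sqrt{k/r}}\alpha\le\chi.
\]
The same is then true of $f$.

Next, $h(\Xs)=0$, and for $\bQ\in\cQ$,
\[
g_{\bQ}(\Xs)=2D+\frac{6D\sqrt k}r\langle\bQ,\bP\rangle-3D\le0.
\]
Hence $f(\Xs)=0$. If $\rank(\bX)\le k$, the term multiplying $\beta$ in $h$ is nonnegative, so $f(\bX)\ge\|\bX-\Xs\|_\fro$. This proves (i).

\subsection{Analysis of the queries}

Let $\bQ(\bX)\coloneqq\bX_{22}/\|\bX_{22}\|_\fro$, and define
\[
g(\bX)\coloneqq g_{\bQ(\bX)}(\bX)=\max_{\|\bQ\|_\fro\le1}g_{\bQ}(\bX).
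\]
Fix a subgradient $\bS(\bX)$ of $g_{\bQ(\bX)}$ at $\bX$. Neither $g$ nor $\bS$ depends on $\beps$.

We have $\|\bX-\Xs\|_\fro\le D+\|\bX-\bX_0\|_\fro$ and
\[
-\tr(\bP_\perp\bX_{22}\bP_\perp)=-\tr\bX_{22}+\langle\bP,\bX_{22}\rangle\le-\tr\bX_{22}+\sqrt k\,\|\bX_{22}\|_\fro.
\]
These give $h\le g$, and hence $f\le g$. Consequently, if $\bQ(\bX)\in\cQ$, then $f(\bX)=g(\bX)$ and $\bS(\bX)\in\partial f(\bX)$. We let the oracle return $(g(\bX),\bS(\bX))$ at such points, and any valid answer elsewhere.

Fix $\bX$, and let $\bQ'$ be the block-diagonal part of $\bQ(\bX)$. Then $\langle\bQ(\bX),\bP\rangle=\frac rp\beps^\top\bQ'\beps$ and $\|\bQ'\|_\fro\le1$. Put $u\coloneqq p/(12\sqrt k)$. Since $p\ge144k$, we have $\tr\bQ'\le\sqrt p\le u$ and $u\ge1$. The Hanson--Wright inequality \cite{RV} states that, for an absolute constant $c_0>0$ and any nonzero matrix $\bA$,
\[
\mathbb P\big(|\beps^\top\bA\beps-\tr\bA|>u\big)\le2\exp\Big(-c_0\min\Big\{\frac{u^2}{\|\bA\|_\fro^2},\frac u{\|\bA\|_\op}\Big\}\Big).
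\]
It follows that
\begin{align}\label{eq:query}
\mathbb P\big(\bQ(\bX)\notin\cQ\big)=\mathbb P\big(\beps^\top\bQ'\beps>2u\big)\le2e^{-c_0p/(12\sqrt k)}.
\end{align}

Next, fix $\widehat\bX$ and let $\bB=(\widehat\bX_{21}+\widehat\bX_{12}^\top)/(2\alpha)$. Then $\|\widehat\bX-\Xs\|_\fro^2\ge2\alpha^2\|\bB-\bW\|_\fro^2$. An error of at most $D/2$ thus forces $\|\bB-\bW\|_\fro^2\le3r/8$. Count the entries in the support of $\bW$ where $\bB$ and $\bW$ have different signs, treating zero as positive. This count is $\mathrm{Binomial}(p,1/2)$, and each such entry contributes at least $r/p$ to $\|\bB-\bW\|_\fro^2$. By Hoeffding's inequality,
\begin{align}\label{eq:output}
\mathbb P\big(\|\widehat\bX-\Xs\|_\fro\le D/2\big)\le\mathbb P\big(\mathrm{Binomial}(p,1/2)\le3p/8\big)\le e^{-p/32}.
\end{align}

Finally, condition on the random seed of the algorithm, and run it against the answers $(g,\bS)$. The resulting queries and output do not depend on $\beps$. If every one of these queries satisfies $\bQ(\bX)\in\cQ$, the run against $f$ is identical. A union bound over \eqref{eq:query} and \eqref{eq:output} proves (iii), with $c=\min\{c_0/12,1/32\}$. \qed

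\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

Let $p=n_2$ and $\gamma=(\chi-2)/(\chi+2)$. Fix a linear map $\Phi$ with $\|\bM\|_\fro\le\|\Phi(\bM)\|_1\le2\|\bM\|_\fro$ for all $\bM$. A suitably scaled Gaussian map with enough rows has this property.

Given an orthonormal basis $(\bv_j)$ of $\RR^p$ indexed modulo $p$, let $\bQ$ be the shift $\bQ\bv_j=\bv_{j+1}$. Let $\mathcal B$ apply $\bI-\gamma\bQ$ to the first row of a matrix, viewed as a vector, and leave the other rows unchanged. Set
\[
\cA=\Phi\circ\mathcal B,\qquad\Xs=\bm e_1\bx^\top,\qquad\bx=\frac1{1-\gamma^p}\sum_{j=0}^{p-1}\gamma^j\bv_j.
\]
The $\ell_1$ loss is regular at every rank with $\mu=1-\gamma$ and $L=2(1+\gamma)=\chi\mu$. Since $(\bI-\gamma\bQ)\bx=\bv_0$, the observations $\by=\Phi(\bm e_1\bv_0^\top)$ depend only on $\bv_0$, which we fix in advance. Each application of $\cA$ or $\cA^*$ can be answered from one product $\bQ\bz$ or $\bQ^\top\bz$.

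We choose the basis adaptively. Suppose that $\bv_{-t},\dots,\bv_{2t}$ are fixed after $t$ queries. Given the next vector $\bz$, extend this orthonormal family by $\bv_{2t+1}$ so that its span contains $\bz$. Then extend it by arbitrary $\bv_{2t+2}$ and $\bv_{-t-1}$. This determines both $\bQ\bz$ and $\bQ^\top\bz$.

After $N$ queries, the indices $2N+1,\dots,p-N-1$ are still free, and there are $p-3N-1\ge p/4$ of them. Complete the basis in any way, and obtain a second completion by negating all the free vectors. The algorithm has the same output on both instances. Their solutions $\bx,\bx'$ have equal norms, and
\[
\frac{\|\bx-\bx'\|_2^2}{\|\bx\|_2^2}=4\gamma^{4N+2}\,\frac{\sum_{j=0}^{p-3N-2}\gamma^{2j}}{\sum_{j=0}^{p-1}\gamma^{2j}}\ge\gamma^{4N+2}.
\]
On one of the two instances, the relative error is therefore at least $\frac12\gamma^{2N+1}$. The claim follows from $\log(1/\gamma)\le4/(\chi-2)\le8/\chi$ and $2N+1\le3N$. \qed

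\section{Proof of Proposition~\ref{prop:rip}}\label{app:rip}

Restricted Lipschitz continuity with $L=\delta_2$ follows from the triangle inequality. Now let $\rank(\bM)\le2r$. The $i$-th term of $f(\Xs+\bM)-f(\Xs)$ is at least $\|\cA_i(\bM)\|_2-2\|\bw_i\|_2$ for $i\notin\cS$, and at least $-\|\cA_i(\bM)\|_2$ for $i\in\cS$. With $\mu=\delta_3$ and $\xi=2\sigma_w$, we obtain, as in \cite{TMC},
\begin{align}\label{eq:dirsharp}
f(\Xs+\bM)-f(\Xs)\ge\mu\|\bM\|_\fro-\xi\qquad\text{whenever }\rank(\bM)\le2r.
\end{align}
In particular, $f$ is rank-$r$ regular.

For the convergence claim, use the notation of Appendix~\ref{app:k}, where now $\cC_t=\cT$. It again suffices to prove \eqref{eq:goal}. Let $\bN=\cP^\perp(\Xs)$ and $\bZ=\Xs-\bN\in\cT$. The matrix $\bN$ has rank at most $r$, and \eqref{eq:normal} gives $\|\bN\|_\fro\le d/(30\chi_f)$.

Since $\bX_t\in\cT$, we have $\|\bX_t-\bZ\|_\fro\le d$. Lemma~\ref{lem:inner} with $\mathcal E=\cT$, $\nu=0$ and $\tau=0$ gives $f(\bar\bZ)-f(\bZ)\le0.1\mu d$. Apply \eqref{eq:dirsharp} to $\bM=\bar\bZ-\bZ\in\cT$, and then use restricted Lipschitz continuity twice:
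\[
\mu\|\bar\bZ-\bZ\|_\fro-\xi\le f(\bar\bZ+\bN)-f(\bZ+\bN)\le0.1\mu d+2L\|\bN\|_\fro.
\]
Consequently,
\[
\|\bar\bZ-\Xs\|_\fro\le0.1d+3\chi_f\|\bN\|_\fro+\frac\xi\mu\le0.1d+0.1d+\frac d{20}=\frac d4,
\]
which is \eqref{eq:goal}. \qed

\end{document}
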